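\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}

\newcommand{\x}{\mathbf{x}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\EX}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\ELBO}{\mathrm{ELBO}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\cC}{\mathcal{C}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{The Price of Selectivity in Variational Inference\\ with Probabilistic Circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Selective Sum-Product Networks (SPNs) are attractive variational distributions because their Evidence Lower Bound (ELBO) can be evaluated exactly. We ask how much of the bound is given up in exchange, and answer this for bounded-degree Ising models with weak couplings of order $\beta$. The logarithm of the size needed to match structured mean-field of treewidth $w$ scales as $w$ for selective SPNs, as $\beta w$ for structured-decomposable SPNs, and as $\beta^2w$ for unrestricted SPNs. We prove upper and lower bounds of this form on every bounded-degree graph. On a grid with $n$ variables, the best circuits of size $kn$ in the three classes miss the log partition function by $\Theta(\beta^2n/\log k)$, $\Theta(\beta^3n/\log k)$ and $\Theta(\beta^4n/\log k)$. On an expander with couplings $n^{-1/2}$, the sizes needed for a small gap are $e^{\Theta(n)}$, $e^{\Theta(\sqrt n)}$ and polynomial. We also show that every Ising model, on any graph and at any temperature, has an SPN with vanishing gap whose log-size is at most one plus the sum of the squared couplings, times a polylogarithmic factor. Neither restricted class has this property.
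\end{abstract}

\section{Introduction}

Variational inference bounds a log partition function from below by optimizing over a family of tractable distributions. Shih and Ermon~\citep{shih} showed that selective SPNs are a convenient family for discrete graphical models. Decomposability makes the expected log-density computable, and selectivity makes the entropy computable, so the ELBO can be optimized without sampling. They build circuits of size $O(kn)$ along one fixed hierarchical partition of the $n$ variables, and test them on Ising grids while varying the interaction strength.

This design makes two commitments: selectivity, and a single hierarchy (structured decomposability). We ask what each costs in ELBO, as a function of the size budget and the interaction strength. Both are known to cost succinctness on specially designed functions~\citep{bova,leland,zhao}. Those separations do not say whether anything is lost on an ordinary Ising model.

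We find that the costs are governed by different powers of the interaction strength $\beta$, as shown in Table~\ref{tab}. Suppose a circuit splits the variables into two groups joined by $w$ weak edges. The groups share only $O(\beta^2w)$ nats of information, and an unrestricted circuit pays only for that. A circuit tied to one hierarchy pays order $\beta$ per edge. A selective circuit pays a constant per edge, however weak the edge is. On the grid, imposing selectivity at equal accuracy therefore raises the budget from $k$ to $k^{\Theta(1/\beta^2)}$.

\begin{table}[h]
\centering\small
\caption{The three classes. Section~\ref{sec:apps} gives the ranges of validity.}\label{tab}
\begin{tabular}{lccc}
\toprule
Class of SPNs & Log-size per & Best gap on the & Size for an expander\\
 & cut edge & grid at size $kn$ & with $\beta=n^{-1/2}$\\
\midrule
Selective & $1$ & $\Theta(\beta^2n/\log k)$ & $e^{\Theta(n)}$\\
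Structured & $\beta$ & $\Theta(\beta^3n/\log k)$ & $e^{\Theta(\sqrt n)}$\\
Unrestricted & $\beta^2$ & $\Theta(\beta^4n/\log k)$ & $n^{O(1)}$\\
\bottomrule
\end{tabular}
\end{table}

We make three contributions.
\begin{itemize}
\item We prove lower bounds on the variational gap of all three classes, on every bounded-degree graph (Theorem~\ref{thm:lower}). For selective circuits, we use the exact entropy formula itself to exhibit a distribution with a larger ELBO.
\item We construct circuits that match these bounds (Theorem~\ref{thm:upper}). The matching selective circuit is just structured mean-field. The other two classes improve on it by factors that are unbounded as $\beta\to0$.
\item We approximate an arbitrary Ising model by an SPN of size $\exp(\tilde O(1+\sum_eJ_e^2))$, with no assumption on degrees, fields or temperature (Theorem~\ref{thm:dense}). The exponent is optimal in the worst case, up to logarithmic factors.
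\end{itemize}

\section{Preliminaries}

\subsection{Variational Inference}

An Ising model on a graph $G=(V,E)$ with $n\ge2$ vertices is the distribution on $\{-1,1\}^V$ given by
\[
p(\x)=\frac{e^{\Lambda(\x)}}{Z},\qquad \Lambda(\x)=\sum_{e=uv\in E}J_ex_ux_v+\sum_{v\in V}h_vx_v .
\]
For any distribution $q$ we have $\ELBO(q)=\EX_q[\Lambda]+H(q)=\log Z-\KL(q\|p)$. We call $\KL(q\|p)$ the \emph{gap} of $q$. Logarithms are natural.

\begin{definition}
Fix an integer $\Delta\ge1$ and $\kappa\in(0,1]$. A model is \textbf{$\beta$-weak} if $G$ has maximum degree at most $\Delta$, all $|h_v|\le1$, and all $|J_e|\le\beta$. An edge is \textbf{active} if $|J_e|\ge\kappa\beta$.
\end{definition}

Except in Theorem~\ref{thm:dense}, all models are $\beta$-weak with $0<\beta\le\beta_0$. The threshold $\beta_0$ and the positive constants $c,C$ depend only on $\Delta$ and $\kappa$, and $c,C$ may change between occurrences. In particular, they do not depend on $\beta$. We write $s_e$ for the sign of $J_e$.

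Structured mean-field~\citep{saul} deletes edges until the graph becomes tractable. The following quantity counts the deletions.

\begin{definition}
Let $\tau(w)$ be the least number of edges whose removal from $G$ leaves treewidth at most $w$. Let $\tau^*(w)$ be the same quantity for the subgraph of active edges.
\end{definition}

\subsection{Probabilistic Circuits}

An SPN, or \emph{circuit}, is a rooted DAG of sum nodes with nonnegative weights, product nodes, and univariate leaves. The \emph{scope} $V_g$ of a node $g$ is the set of variables below it, and the root has scope $V$. All our circuits are smooth (children of a sum have equal scopes) and decomposable (children of a product have disjoint scopes). Size is the number of edges. We take products to be binary, which changes size by at most a factor of two.

A circuit computing a nonzero function can be normalized, without increasing its size or affecting the properties below, so that its leaves are distributions and the weights of each sum add to one. We assume normalization in lower bounds and ignore it in constructions.

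\begin{definition}
A circuit is \textbf{selective} if the children of every sum node have disjoint supports. It is \textbf{structured} if there is one rooted binary tree with leaf set $V$ such that every product node splits its scope as some node of that tree does.
\end{definition}

Let $\cC_0$, $\cC_1$ and $\cC_2$ be the classes of selective, structured and all circuits. Circuits in $\cC_0$ need not be structured. Let $\gap_\alpha(m)$ be the infimum of the gap over circuits in $\cC_\alpha$ of size at most $m$.

To sample from a circuit, start at the root, follow one random child of each sum and both children of each product, and sample the leaves reached. The visited nodes form the \emph{parse tree}, which has one leaf per variable. In a selective circuit the sample $\X$ determines the parse tree, because each visited sum has only one child that is positive at $\X$.

\section{Limits of Circuits as the Variational Distribution}

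We first write a circuit as a mixture of distributions that factor over blocks of variables. We then bound the loss caused by the edges between blocks. The three classes differ in how much of that loss the mixture can repair.

\subsection{Cutting a Circuit into Blocks}

\begin{lemma}\label{lem:mark}
Let $q$ be a circuit and $w\ge1$. There is a set $F$ of non-root nodes, determined by the parse tree, and a partition of $V$ into blocks, determined by $F$, with the following properties. Here $D$ is the set of active edges joining distinct blocks.
\begin{enumerate}
\item[(a)] Given $F$, the blocks of $\X$ are mutually independent.
\item[(b)] Always $|D|\ge\tau^*(w)$ and $|D|\ge w|F|/6$.
\item[(c)] If $q$ is structured, the partition is not random. If $q$ is selective, $F$ is a function of $\X$.
\end{enumerate}
\end{lemma}

\begin{proof}
Process the parse tree from the leaves up. For a node $g$, let $O_g$ be $V_g$ with the scopes of all marked proper descendants removed. Mark $g$ if more than $w/3$ active edges join $O_g$ to $V\setminus V_g$. The root is never marked. Neither is a sum node, since its set $O_g$ is empty if its child is marked and equals that of its child otherwise. Let $F$ be the set of marked nodes. The blocks are the sets $O_g$ for $g\in F\cup\{\text{root}\}$.

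Marked nodes have distinct scopes, and one lies below another exactly when its scope is contained in the other's. So $F$ determines the blocks. The marking rule looks only at the tree of scopes, which is fixed in a structured circuit. In a selective circuit $\X$ determines the parse tree. This gives (c).

For (a), fix a value $f$ of $F$ and cut the parse tree at the nodes of $f$. There is one piece for each $g\in f\cup\{\text{root}\}$. It runs from $g$ down to the leaves for $O_g$ and to the topmost nodes of $f$ below $g$. By induction from the leaves, $F=f$ holds exactly when every piece satisfies the following condition: it ends at the prescribed nodes of $f$ and, with these regarded as marked, the rule marks its top node (unless that is the root) and no further node. Each condition involves a single piece. The joint probability of a parse tree and a sample is a product over pieces, so the pieces and their samples are independent given $F=f$.

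For (b), each $g\in F$ accounts for more than $w/3$ edges of $D$ with an endpoint in $O_g$. An edge is counted at most twice, so $|D|\ge w|F|/6$.

It remains to show that the active edges outside $D$ form a graph of treewidth at most $w$. Route each such edge along the path between its two leaves in the parse tree. Suppose $uv$ uses the link from a node $g$ to its parent, with $u\in V_g$. Since $u$ and $v$ lie in one block, no node from the leaf of $u$ up to $g$ is marked. Thus $u\in O_g$ and $g$ is unmarked, so at most $w/3$ paths use the link. Give each node the bag of endpoints of the paths that visit it, and add to each leaf its own variable. This is a tree decomposition. An internal node has at most three links and each path through it uses two, so its bag has at most $w$ vertices. A leaf bag has at most $w/3+1$.
\end{proof}

\subsection{Recoupling the Blocks}

The next lemma is the main step for selective circuits. It correlates independent blocks without changing their marginals, and gains order $\beta^2$ per edge. The point is that the error term also carries a factor $\beta^2$.

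\begin{lemma}\label{lem:couple}
Let $M$ be a matching of active edges whose endpoints are partitioned into blocks, with every edge joining two distinct blocks. Let $\mu=\bigotimes_B\mu_B$ be a distribution on the endpoints that factors over blocks. Let $\nu=\bigotimes_v\nu_v$, where $\nu_v(x)\propto e^{a_vx}$ and $|a_v|\le2$. Then some distribution $\mu'$ with the same block marginals as $\mu$ satisfies
\[
\sum_{e=uv\in M}J_e\big(\EX_{\mu'}[X_uX_v]-\EX_\mu[X_uX_v]\big)-\KL(\mu'\|\mu)\ \ge\ c\beta^2|M|-C\beta^2\,\KL(\mu\|\nu).
\]
\end{lemma}

\begin{proof}
In each block, couple $X_B\sim\mu_B$ with $U_B\sim\nu_B$ by Marton's method~\citep{marton}: go through the variables in order, and draw $(X_v,U_v)$ from a maximal coupling of $\mu_B(\cdot\mid X_{<v})$ and $\nu_v$. Put $\pi_v=\Pr[X_v\ne U_v]$. Pinsker's inequality, Jensen's inequality and the chain rule give
\begin{equation}\label{eq:marton}
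\textstyle\sum_v\pi_v^2\le\tfrac12\KL(\mu\|\nu).
\end{equation}
We regard the conditional law of $X_B$ given $U_B$ as a channel.

Let $\sigma_v^2$ be the variance of $\nu_v$, so $\sigma_v^2\ge\sigma^2:=1-\tanh^22$. Let $\xi_v=(U_v-\EX U_v)/\sigma_v$ and $\rho=\kappa\sigma^2\beta/4$. Define
\[
\nu'=\nu\cdot\prod_{e=uv\in M}(1+\rho s_e\xi_u\xi_v).
\]
This is a distribution because $|\xi_v|\le2/\sigma$. Under $\nu'$ the matched pairs are independent, and each $U_v$ has law $\nu_v$. A block contains at most one endpoint of each edge, so $U_B$ still has law $\nu_B$. Let $\mu'$ be the result of passing $U\sim\nu'$ through the channels independently. It has the required block marginals. Each pair has $\chi^2$-divergence $\rho^2$, so data processing gives
\begin{equation}\label{eq:cost}
\KL(\mu'\|\mu)\le\KL(\nu'\|\nu)\le\rho^2|M|.
\end{equation}

Take distinct blocks $A,B$. The products $\xi_S=\prod_{v\in S}\xi_v$ with $S\subseteq A$ form an orthonormal basis of $L^2(\nu_A)$, and likewise for $B$. For nonempty $S\subseteq A$ and $S'\subseteq B$, the expectation $\EX_{\nu'}[\xi_S\xi_{S'}]$ equals $\pm\rho^{|S|}$ if $M$ matches $S$ onto $S'$, and zero otherwise. By Cauchy--Schwarz, all functions $f,g$ satisfy
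\begin{equation}\label{eq:maxcor}
|\Cov_{\nu'}(f(U_A),g(U_B))|\le\rho\,\|f\|_2\|g\|_2 .
\end{equation}

Now let $e=uv\in M$ with $u\in A$ and $v\in B$. Put $f_u=\EX[X_u\mid U_A]$ and $f_v=\EX[X_v\mid U_B]$. The change in $\EX[X_uX_v]$ from $\mu$ to $\mu'$ is $\Cov_{\nu'}(f_u,f_v)$. We have $|f_v|\le1$ and $\|f_v-U_v\|_2\le2\sqrt{\pi_v}$, and the same for $u$. Also $\Cov_{\nu'}(U_u,U_v)=\rho s_e\sigma_u\sigma_v$. Applying \eqref{eq:maxcor} to the pairs $(f_u-U_u,f_v)$ and $(U_u,f_v-U_v)$ yields
\[
s_e\Cov_{\nu'}(f_u,f_v)\ge\rho\big(\sigma^2-2\sqrt{\pi_u}-2\sqrt{\pi_v}\big)\ge\rho\big(\sigma^2/2-C\pi_u^2-C\pi_v^2\big),
\]
where we used $2\sqrt t\le\sigma^2/4+Ct^2$. Since $\kappa\beta\le|J_e|\le\beta$, the edge contributes at least $2\rho^2-C\beta^2(\pi_u^2+\pi_v^2)$. Sum over $M$ and use \eqref{eq:marton} and \eqref{eq:cost}.
\end{proof}

\subsection{Lower Bound on the Gap}

\begin{theorem}\label{thm:lower}
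Let $\alpha\in\{0,1,2\}$ and $w\ge1$. Every circuit $q\in\cC_\alpha$ of size $m$ satisfies
\[
\KL(q\|p)\ \ge\ c\beta^2\tau^*(w)-m\,e^{-c\beta^\alpha w}.
\]
\end{theorem}

\begin{proof}
Let $\gamma=\KL(q\|p)$, and take $F$ and $D$ from Lemma~\ref{lem:mark}. We will show that
\begin{equation}\label{eq:key}
\beta^2\,\EX|D|\le C_1\big(\gamma+\beta^{2-\alpha}H(F)\big)
\end{equation}
for a constant $C_1$. To see that this suffices, note that for any $\lambda>0$ a bit with mean $t$ has entropy at most $\lambda t+\log(1+e^{-\lambda})$. There are at most $m$ non-root nodes, so
\[
H(F)\le\lambda\,\EX|F|+me^{-\lambda}\le6\lambda\,\EX|D|/w+me^{-\lambda}.
\]
With $\lambda=\beta^\alpha w/(12C_1)$, inequality \eqref{eq:key} gives $\gamma\ge\beta^2\EX|D|/(2C_1)-me^{-\lambda}$. The theorem follows from $|D|\ge\tau^*(w)$.

\emph{Reduction to a matching.} Greedy coloring splits the active edges into at most $2\Delta^2$ induced matchings of $G$. Fix one of them, $M_0$, such that $M=M_0\cap D$ has expected size $\ell\ge\EX|D|/(2\Delta^2)$. Let $Y$ be the vector of variables not covered by $M_0$. Under $p$ and given $Y$, the pairs $e=uv\in M_0$ are independent, with laws
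\[
p_e(x_u,x_v)=Z_e^{-1}\exp(J_ex_ux_v+a_ux_u+a_vx_v),\qquad |a_u|,|a_v|\le1+\Delta\beta\le2 .
\]
The covariance under $p_e$ is $8\sinh(2J_e)/Z_e^2$. It has sign $s_e$ and magnitude at least $c\beta$.

Let $\mu$ be the law under $q$, given $(F,Y)$, of the variables covered by $M$. Let $\mu_e$ be its marginal on the pair $e$. By Lemma~\ref{lem:mark}(a), $\mu$ factors over blocks, so each $\mu_e$ is a product. Put $K=\gamma+H(F)$. Then $\EX\,\KL(q(\cdot\mid F)\|p)=\gamma+I(F;\X)\le K$. The chain rule, and superadditivity of divergence from a product, give
\begin{equation}\label{eq:budget}
\EX\sum_{e\in M}\KL(\mu_e\|p_e)\le\EX\,\KL\Big(\mu\,\Big\|\bigotimes_{e\in M}p_e\Big)\le K .
\end{equation}

\emph{Unrestricted circuits.} Each $\mu_e$ has zero covariance, so $\TV(\mu_e,p_e)\ge c\beta$. Pinsker's inequality and \eqref{eq:budget} give $\beta^2\ell\le CK$, which is \eqref{eq:key} for $\alpha=2$.

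\emph{Structured circuits.} Now $M$ is not random. Let $b_v=\EX_p[X_v\mid Y]$ and
\[
S=\sum_{e=uv\in M}s_e(X_u-b_u)(X_v-b_v).
\]
Given $(F,Y)$, the two factors in each summand are independent, and each has mean at most $2\TV(\mu_e,p_e)$ in absolute value. By Pinsker's inequality and \eqref{eq:budget}, $\EX_qS\le2K$.

Next condition on $Y$ alone, and let $q_e$ be the resulting law of the pair $e$. As in \eqref{eq:budget}, we have $\EX\sum_{e\in M}\KL(q_e\|p_e)\le\gamma$. Each summand of $S$ lies in $[-4,4]$ and has mean at least $c\beta$ under $p_e$. By Pinsker's inequality and Cauchy--Schwarz, $\EX_qS\ge c\beta\ell-C\sqrt{\ell\gamma}$. The two estimates imply $\beta^2\ell\le C(\gamma+\beta K)$, which gives \eqref{eq:key} for $\alpha=1$.

\emph{Selective circuits.} For each value of $(F,Y)$, apply Lemma~\ref{lem:couple} to $\mu$ with the fields $a_v$ above. Since $p_e\le e^{2\beta}\nu_u\nu_v$, inequality \eqref{eq:budget} gives $\EX\,\KL(\mu\|\nu)\le K+2\beta\ell$.

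Define $q'$ by three sampling steps. Draw $(F,Y)$ as under $q$. Draw the variables covered by $M$ from $\mu'$. Draw the remaining variables from their conditional law under $q$. The last step is well defined, because $\mu'$ has the block marginals of $\mu$ and so is supported inside the support of $\mu$. The last step also acts on each block separately. Hence, given $(F,Y)$, every block has the same law under $q'$ as under $q$.

Since $M_0$ is induced, every term of $\Lambda$ outside $M$ depends on at most one block once $Y$ is fixed. These terms keep their expectations. The function $\log q(\x\mid F,Y)$ is a sum over blocks and also keeps its expectation, so
\[
H_{q'}(\X\mid F,Y)=H_q(\X\mid F,Y)-\EX\,\KL(\mu'\|\mu).
\]
By selectivity, $(F,Y)$ is a function of $\X$ under $q$. By the inclusion of supports, it is the same function under $q'$. Adding $H(F,Y)$ to both sides therefore gives $H(q')=H(q)-\EX\,\KL(\mu'\|\mu)$. Since $\ELBO(q')\le\log Z$, Lemma~\ref{lem:couple} yields
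\[
\gamma\ge\ELBO(q')-\ELBO(q)\ge c\beta^2\ell-C\beta^2(K+2\beta\ell).
\]
For small $\beta_0$ this implies $\beta^2\ell\le C(\gamma+\beta^2K)$, which gives \eqref{eq:key} for $\alpha=0$.
\end{proof}

\section{Construction of Matching Circuits}

Our constructions write a factor of the model as the expectation of a simpler random factor, and then replace the expectation by a sample average. The following form of Wyner's soft covering argument~\citep{wyner} controls the error.

\begin{lemma}\label{lem:cover}
Let $p'$ be a positive distribution. Let $r$ be a random nonnegative function with $\EX\,r(\x)=1$ and $\EX\,r(\x)^2\le e^\delta$ for all $\x$. For some realization of $r$, the distribution $q\propto p'r$ satisfies $\KL(q\|p')\le\delta$.
\end{lemma}

\begin{proof}
Let $\zeta=\sum_\x p'(\x)r(\x)$. Then $\zeta\,\KL(q\|p')=\sum_\x p'(\x)r(\x)\log r(\x)-\zeta\log\zeta$, with both sides read as zero if $\zeta=0$. By Jensen's inequality, $\EX[r\log r]\le\log\EX r^2\le\delta$ and $\EX[\zeta\log\zeta]\ge0$. So $\EX[\zeta\,\KL(q\|p')]\le\delta$, while $\EX\zeta=1$.
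\end{proof}

\subsection{Models of Bounded Degree}

We simplify the model one star at a time. When $\alpha=2$, the first-order terms of a star are reproduced by keeping one random edge and strengthening it. The remaining terms, of order $\beta^\alpha$, are reproduced by occasionally fixing all variables of the star.

\begin{lemma}\label{lem:star}
Let $\alpha\in\{1,2\}$ and $W(\x)=\prod_{i=1}^d(1+\theta_ix_vx_{u_i})$, where $v,u_1,\dots,u_d$ are distinct, $d\le\Delta$ and $|\theta_i|\le\beta$. There is a random nonnegative function $\psi$ of these variables with $\EX\psi=W$ and $\EX\psi^2\le(1+C\beta^\alpha)W^2$ pointwise. Each realization is a product of univariate functions or, only if $\alpha=2$, a function of one pair $(x_v,x_{u_i})$.
\end{lemma}

\begin{proof}
If $d=0$, take $\psi=1$. Otherwise expand $W$, and let $R$ be the sum of the terms of degree at least $\alpha$ in $\theta$. Then $R$ has mean zero under the uniform distribution, and $|R|\le\eta:=C\beta^\alpha\le1/2$.

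For each assignment $a$ of the $d+1$ variables, set $\psi=2^{d+1}\mathbf 1[\x=a]$ with probability $2^{-d-1}(\eta+R(a))$. These outcomes have total probability $\eta$ and contribute $\eta+R$ to the mean. With the remaining probability, set $\psi=1$ if $\alpha=1$. If $\alpha=2$, choose $i$ uniformly instead and set
\[
\psi=1+\frac{d\,\theta_i}{1-\eta}\,x_vx_{u_i},
\]
which is positive for small $\beta_0$. In both cases $\EX\psi=W$. Finally, $W\ge1/2$ and $\Var\,\psi\le\EX(\psi-1)^2\le4^{d+1}\eta+(2\Delta\beta)^2$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $\alpha\in\{0,1,2\}$, $w\ge1$ and $0<\varepsilon\le1/2$. There is a circuit $q\in\cC_\alpha$ of size at most $n\,\varepsilon^{-C}e^{C\beta^\alpha w}$ with
\[
\KL(q\|p)\le C\beta^2\tau(w)+\varepsilon n .
\]
For $\alpha=0$ the circuit is also structured.
\end{theorem}

\begin{proof}
\emph{Deleting edges.} Delete a set $D$ of $\tau(w)$ edges to get a graph $G'$ of treewidth at most $w$. Let $Q=\sum_{e=uv\in D}J_ex_ux_v$, let $p'\propto e^{\Lambda-Q}$, and put $\varphi(t)=\log\EX_{p'}e^{tQ}$. For $|t|\le1$, $\varphi''(t)$ is the variance of $Q$ in a $\beta$-weak model.

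The Dobrushin influence matrix of such a model has row and column sums at most $\Delta\beta\le1/2$. In this case F\"ollmer's covariance estimate~\citep{follmer} gives $\Var f\le C\sum_v\delta_v(f)^2$ for every $f$, where $\delta_v(f)$ is the largest change in $f$ caused by flipping $x_v$. Hence $\varphi''\le C\beta^2|D|$ on $[-1,1]$, and
\[
\log\EX_{p'}[p'/p]=\varphi(1)+\varphi(-1)\le C\beta^2|D|.
\]
The Gibbs variational inequality gives $\EX_q\log(p'/p)\le\KL(q\|p')+\log\EX_{p'}[p'/p]$. Therefore
\[
\KL(q\|p)\le2\,\KL(q\|p')+C\beta^2\tau(w),
\]
and it suffices to achieve $\KL(q\|p')\le\varepsilon n/2$.

By Distel and Wood~\citep[Theorem 2]{distel}, $V$ can be partitioned into at most $n$ bags $B_t$ of size at most $18(w+1)\Delta$, indexed by a tree of maximum degree at most $6\Delta$, so that each edge of $G'$ lies within a bag or joins adjacent bags. Root this tree, and let $N[t]$ consist of $t$ and its neighbors. Below, circuit nodes with empty scope are constants and are absorbed into weights.

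\emph{The case $\alpha=0$.} Create a sum node for each bag $t$ and each assignment of its parent bag. It has one child for each assignment $a$ of $B_t$. That child multiplies the indicator of $a$ by the sum nodes of the child bags under $a$. Its weight collects the factors of $p'$ inside $B_t$ and between $B_t$ and its parent. With products binarized in a fixed way, this circuit is selective and structured. It computes $p'$ exactly and has size at most $ne^{Cw}$.

\emph{Sampling factors for $\alpha\in\{1,2\}$.} Order $V$ so that vertices in bags of odd depth come first, and assign each edge of $G'$ to its earlier endpoint. Then $p'\propto\prod_ve^{h_vx_v}W_v$, where $W_v$ is the product of $1+\tanh(J_e)x_vx_u$ over the edges $e=vu$ assigned to $v$.

Take independent $\psi_v$ from Lemma~\ref{lem:star}. For each bag, draw $N$ copies $\Psi_{t,1},\dots,\Psi_{t,N}$ of $\prod_{v\in B_t}\psi_v$, all independently. Define
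\[
r=\prod_t\frac{N^{-1}\sum_{z=1}^N\Psi_{t,z}}{\prod_{v\in B_t}W_v}.
\]
Then $\EX r=1$ and $\EX r^2\le(1+e^{C\beta^\alpha w}/N)^n$. With $N=\lceil2e^{C\beta^\alpha w}/\varepsilon\rceil$, Lemma~\ref{lem:cover} provides a realization for which
\begin{equation}\label{eq:q}
q(\x)\propto\sum_{(z_t)}\ \prod_ve^{h_vx_v}\prod_t\Psi_{t,z_t}(\x)
\end{equation}
satisfies $\KL(q\|p')\le\varepsilon n/2$. It remains to compute \eqref{eq:q} with a circuit of size $O(nN^{6\Delta+1})$.

\emph{Assembling the circuit.} Fix the indices $(z_t)$. Draw an arrow $v\to u$ when the selected copy of $\psi_v$ is a pair factor on $(x_v,x_u)$. Each vertex has at most one outgoing arrow, which leads to a later vertex. So the arrows form a forest with one sink in each tree. Call the bag containing that sink the \emph{home} of the tree's vertices, and let $U_t$ be the set of vertices with home $t$.

An arrow starting in an even bag stays in that bag. An arrow starting in an odd bag stays there or enters an adjacent even bag. Thus the home of $v\in B_s$ lies in $N[s]$ and is determined by $z_s$, and it can differ from $s$ only if $s$ is odd. Moreover, a vertex of an odd bag occurs only in stars centered in that bag. It follows that $U_t$, and all factors involving $U_t$, are determined by $z_{N[t]}$. The summand in \eqref{eq:q} therefore has the form $\prod_t\Gamma_t(\x_{U_t};z_{N[t]})$. Each $\Gamma_t$ is a pairwise model on a forest, and so has a circuit of size $O(|U_t|)$.

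For a bag $t$ with parent $t^+$ and children $ch(t)$, define
\[
g_t(z_{t^+},z_t)=\sum_{z_{ch(t)}}\Gamma_t(\,\cdot\,;z_{N[t]})\prod_{s\in ch(t)}g_s(z_t,z_s).
\]
At the root there is no parent index, and we also sum over the root's own index. The scope of a summand is the set of vertices whose home lies in the subtree of $t$. It consists of all bags strictly below $t$, a part of $B_t$ determined by $z_t$, and a part of $B_{t^+}$ determined by $z_{t^+}$. Hence the sums are smooth. The products are decomposable because each vertex has one home. The size is at most
\[
CN^{6\Delta+1}\sum_t\Big(1+\sum_{s\in N[t]}|B_s|\Big)=O(nN^{6\Delta+1}).
\]
When $\alpha=1$ there are no arrows, so $U_t=B_t$ and $\Gamma_t$ is a product of leaves. Binarizing products in a fixed way then makes the circuit structured.
\end{proof}

\subsection{Arbitrary Ising Models}

For unrestricted circuits, a cost of $J_e^2$ per edge suffices in complete generality, up to logarithmic factors.

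\begin{theorem}\label{thm:dense}
Every Ising model, with arbitrary graph, couplings and fields, has a circuit with gap at most $1/n$ and size
\[
\exp\Big(O\Big(\Big(\sum_eJ_e^2+\log n\Big)\log^4n\Big)\Big),
\]
where the implied constant is absolute.
\end{theorem}

The construction splits the variables at random into two parts, drops the couplings between them, and doubles the couplings within them. In expectation this reproduces the unnormalized density up to a constant factor. We average over a few such splits and recurse, removing large eigenvalues of the coupling matrix as they appear. Appendix~\ref{app} contains the proof.

\section{Applications}\label{sec:apps}

\subsection{Graphs of Bounded Degree}

\begin{corollary}
If all edges are active and $m\ge(n/\beta)^C$, then
\[
c\beta^2\,\tau\!\left(\frac{C\log m}{\beta^\alpha}\right)\le\gap_\alpha(m)\le C\beta^2\,\tau\!\left(\frac{c\log m}{\beta^\alpha}\right)+m^{-c}.
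\]
\end{corollary}

\begin{proof}
In Theorem~\ref{thm:lower}, take $w$ to be a large multiple of $\beta^{-\alpha}\log m$. The subtracted term is then at most $1/m$, which is negligible against $\beta^2\tau(w)$ unless $\tau(w)=0$. In Theorem~\ref{thm:upper}, take $w=c'\beta^{-\alpha}\log m$ and $\varepsilon=m^{-c'}$ for a small constant $c'$.
\end{proof}

\subsection{Ising Grids}

\begin{corollary}\label{cor:grid}
Let $G$ be the $L\times L$ grid with $n=L^2$ and all edges active. For $\beta^{-C}\le k\le e^{c\beta^\alpha L}$,
\[
\gap_\alpha(kn)=\Theta\!\left(\frac{\beta^{2+\alpha}\,n}{\log k}\right).
\]
If instead the couplings are independent and uniform on $[-\beta,\beta]$, the same holds with probability tending to one as $L\to\infty$.
\end{corollary}

\begin{proof}
Cutting the grid into strips of $\lfloor w\rfloor$ rows gives $\tau(w)\le2n/w$. The upper bound follows from Theorem~\ref{thm:upper} with $w=c'\beta^{-\alpha}\log k$ and $\varepsilon=k^{-c'}$.

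For the lower bound, we show that $\tau^*(w)\ge cn/w$ when $C\le w\le cL$. Call a $b\times b$ box \emph{good} if its active edges contain $c_0b$ edge-disjoint horizontal crossings, and also $c_0b$ edge-disjoint vertical crossings. After fewer than $c_0b/2$ deletions, half of each family survives. The unions of one surviving horizontal and one surviving vertical crossing are connected and pairwise intersecting. A vertex set meeting all these unions must meet every surviving crossing in one direction, so it has at least $c_0b/8$ elements. The bramble bound~\citep{seymour} then gives treewidth at least $c_0b/8-1$, which exceeds $w$ for $b=\lceil8(w+2)/c_0\rceil$. So the claim holds if half of $\lfloor L/b\rfloor^2$ disjoint boxes are good.

If all edges are active, every box is good. For uniform couplings take $\kappa=1/4$, so that the active edges form bond percolation with parameter $3/4$. For a suitable $c_0$, each box is good with probability at least $1-2e^{-cb}$~\citep[Lemma 11.22]{grimmett}. The boxes are independent, so half of them are good except with probability $e^{-cL}$. A union bound covers all $b$ in the range.

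Now apply Theorem~\ref{thm:lower} with $w=C'\beta^{-\alpha}\log k$. For large $C'$ the subtracted term is at most $n/k$, which is negligible because $k\ge\beta^{-C}$.
\end{proof}

\subsection{Expanders}

\begin{corollary}\label{cor:exp}
Let $G$ come from a fixed family of $3$-regular edge expanders, with $n$ large, $h=0$ and all $J_e=\beta\in[n^{-1/2},\beta_0]$. Constants may depend on the expansion. A circuit in $\cC_\alpha$ with gap at most $c\beta^2n$ has size at least $c\,e^{c\beta^\alpha n}$, and size $n^Ce^{C\beta^\alpha n}$ suffices for gap $1/n$.
\end{corollary}

\begin{proof}
Suppose $G-D$ has treewidth at most $w\le n/10$. Removing some $w+1$ or fewer vertices from it leaves components of size at most $n/2$. Some union of these components has between $n/4$ and $n/2$ vertices, and at most $|D|+3(w+1)$ edges of $G$ leave it. Expansion therefore gives $\tau(cn)\ge cn$. Apply Theorem~\ref{thm:lower} with $w=cn$, and Theorem~\ref{thm:upper} with $w=n$ and $\varepsilon=n^{-2}$.
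\end{proof}

Setting $\beta=n^{-1/2}$ gives the last column of Table~\ref{tab}. There $\sum_eJ_e^2=3/2$, so Theorem~\ref{thm:dense} fails for both selective and structured circuits. The case $\alpha=2$ shows that its exponent is optimal up to logarithmic factors.

The difference in ELBO can also be nearly linear. For fixed $\delta\in(0,1)$, take $n^{1-\delta}$ disjoint expanders on $n^\delta$ vertices, with $\beta=n^{-\delta/2}$. The same proof shows that a polynomial-size SPN has gap at most $1/n$, while every selective or structured circuit of size at most $\exp(cn^{\delta/2})$ has gap $\Omega(n^{1-\delta})$.

\section{Related Work}

Circuits were used as variational distributions by Lowd and Domingos~\citep{lowd} and by Shih and Ermon~\citep{shih}. Jaakkola and Jordan~\citep{jaakkola} observed that a mixture improves on its components by the mutual information with its latent variable, which is the starting point of \eqref{eq:budget}. The error of mean-field, and decompositions of Ising models into nearly product measures, are studied in~\citep{jain,eldangross,eldan}. Those results allow errors that grow with $n$, whereas Theorem~\ref{thm:dense} obtains vanishing total error.

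Circuit lower bounds usually rest on decompositions into rectangles~\citep{martens,bova}, and Lemma~\ref{lem:mark} is a many-block version adapted to a graph. Treewidth is known to govern exact structured compilation of monotone formulas~\citep{amarilli}. Leland and Choi~\citep{leland} separate selective from unrestricted circuits under total variation approximation, with a lower bound of $2^{\Omega(\sqrt n)}$ on $n$ variables for a distribution built from the Sauerhoff function. Zhao et al.~\citep{zhao} separate structured from unrestricted circuits using a function whose parts need different hierarchies. Corollary~\ref{cor:exp} separates all three classes in the variational objective on a single ferromagnet, with a lower bound of $2^{\Omega(n)}$ for selective circuits.

The exponents have two-party precedents in information theory. Two bits with correlation $\beta$ have mutual information of order $\beta^2$ and Wyner common information of order $\beta$~\citep{wyner}. Interactive protocols learn only $O(\beta^2)$ about such a correlation per bit sent~\citep{hadar}, a fact closely tied to the Gap-Hamming lower bound~\citep{chakrabarti}. Our bound for selective circuits is an analogue for disjoint mixtures with many blocks and varying partitions. Inequality \eqref{eq:maxcor} is an instance of Witsenhausen's tensorization of maximal correlation~\citep{witsenhausen}. Strengthening randomly retained edges echoes tree reweighting~\citep{wainwright}, and the splitting identity behind Theorem~\ref{thm:dense} is the duplicate-variable substitution used in correlation inequalities~\citep{ginibre}.

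The closest quantitative result is due to Le~\citep{le}. For a continuous model on the $d$ edges of a grid at fixed signal strength, it shows that polynomial-size circuits have optimal KL error $\Theta(d/\log d)$. The factor $n/\log k$ in Corollary~\ref{cor:grid} reflects the same phenomenon. Our results determine the dependence on the interaction strength, which is where the classes separate, and they apply to every bounded-degree graph.

\section{Conclusion}

On weakly coupled Ising models, a fixed hierarchy multiplies the logarithm of the required size budget by order $1/\beta$, and selectivity multiplies it by order $1/\beta^2$. Selective circuits do no better than structured mean-field, up to constants in the gap and the treewidth. Unrestricted circuits can do much better by mixing overlapping components that partition the variables differently.

These results concern the best bound a circuit can express. They do not show that gradient descent finds it, and the entropy of our non-selective circuits is not given by the selective formula. Theorems~\ref{thm:lower} and~\ref{thm:upper} also assume weak coupling, so they do not cover the strong interactions in the experiments of~\citep{shih}. Matching bounds for couplings on many different scales, and for higher-order factors, remain open.

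\section*{Broader Impact}
This work is theoretical. It may help practitioners decide when exact evaluation of a variational bound is worth the expressiveness that it costs.

\appendix

\section{Proof of Theorem~\ref{thm:dense}}\label{app}

\begin{proof}
All constants here are absolute. We use the moment bound from the proof of the Hanson--Wright inequality~\citep{rudelson}. There are $c_0,C_0>0$ such that, for symmetric $B$ with zero diagonal and $\|B\|_{\rm op}\le c_0$, a uniform sign vector $y$ satisfies
\begin{equation}\label{eq:hw}
\EX\exp(2y^\top By)\le\exp(C_0\|B\|_F^2).
\end{equation}

Let $\Phi=\sum_eJ_e^2+\log n$. If $n$ is bounded or $\Phi\ge n$, the full probability table is small enough. So assume that $n$ is large and $\Phi<n$. Set
\[
T=\lceil\log_{4/3}n\rceil,\qquad \eta=c_1/T,\qquad \delta=1/(5n^2),\qquad \Phi_j=(1+1/T)^j\Phi,
\]
where $c_1\le c_0/2$ is a small constant. Note that $\Phi_j\le3\Phi$ for $j\le T$.

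We prove the following claim by downward induction on $j\le T$. Let $U$ be a nonempty set of at most $(3/4)^jn$ variables, and let $A$ be a symmetric matrix on $U$ with $\|A\|_F^2\le\Phi_j$. Then there is a random function $\Psi$, always computed by an unnormalized circuit over $U$ of size $\exp(O((T-j+1)\Phi\log^3n))$, such that for all $\x$
\begin{equation}\label{eq:claim}
|\log\EX\Psi(\x)-\x^\top A\x|\le2(|U|-1)\delta,\qquad \EX\Psi(\x)^2\le(1+\delta)(\EX\Psi(\x))^2 .
\end{equation}
If $|U|\le C_1\Phi$, where $C_1$ is a large constant, use the table of $\exp(\x^\top A\x)$. This covers $j=T$. Otherwise proceed in four steps.

\emph{Removing large eigenvalues.} Let $A_0=\sum_{i=1}^R\lambda_iv_iv_i^\top$ be the part of the spectral decomposition of $A$ with $|\lambda_i|>\eta$. Then $R\le3\Phi/\eta^2=O(\Phi\log^2n)$. Let $B$ be $A-A_0$ with its diagonal set to zero. We have $\|B\|_{\rm op}\le2\eta$, $\|B\|_F^2\le\Phi_j$, and
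\[
\x^\top A\x=\x^\top A_0\x+\x^\top B\x+\mathrm{tr}(A-A_0).
\]

\emph{Splitting at random.} Let $s\in\{-1,1\}^U$ be uniform, and let $U_\pm=\{u:s_u=\pm1\}$. Let $B_\pm$ be the principal submatrices of $2B$ on $U_\pm$. With $s\circ\x$ denoting the entrywise product,
\begin{equation}\label{eq:split}
\x_{U_+}^\top B_+\x_{U_+}+\x_{U_-}^\top B_-\x_{U_-}=\x^\top B\x+(s\circ\x)^\top B(s\circ\x).
\end{equation}
Put $\zeta=\EX\exp(s^\top Bs)$, which is at least $1$ by Jensen's inequality. Put $\omega=\zeta^{-1}\exp((s\circ\x)^\top B(s\circ\x))$. For every fixed $\x$ the vector $s\circ\x$ is uniform. So $\EX\omega=1$, and $\EX\omega^2\le e^{3C_0\Phi}$ by \eqref{eq:hw}.

Call $s$ \emph{good} if $|U_\pm|\le3|U|/4$ and $\|B_\pm\|_F^2\le\Phi_{j+1}$ for both signs. We have $\EX\|B_\pm\|_F^2=\|B\|_F^2$. Flipping $s_u$ changes $\|B_\pm\|_F^2$ by at most $8b_u$, where $b_u=\sum_vB_{uv}^2\le4\eta^2$. Thus $\sum_u(8b_u)^2\le256\eta^2\Phi_j$. The Hoeffding and McDiarmid inequalities give
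\[
\Pr[s\text{ is not good}]\le2e^{-|U|/8}+2e^{-\Phi_j/(128c_1^2)}\le(\delta/2)^2e^{-3C_0\Phi}.
\]
The last step holds for large $C_1$ and small $c_1$, because $\Phi\ge\log n$. By Cauchy--Schwarz,
\begin{equation}\label{eq:good}
1-\delta/2\le\EX[\omega\,\mathbf 1_{\rm good}]\le1 .
\end{equation}

\emph{Recursing and averaging.} For good $s$, take independent $\Psi_+$ and $\Psi_-$ from the induction hypothesis for $B_+$ and $B_-$, and set $\Psi_0=\zeta^{-1}\Psi_+\Psi_-$. For other $s$, set $\Psi_0=0$. By \eqref{eq:split}, for good $s$ the conditional mean of $\Psi_0(\x)$ equals $\omega\exp(\x^\top B\x)$ up to a factor $e^{\pm2(|U|-2)\delta}$. Together with \eqref{eq:good} and the bound on $\EX\omega^2$, this gives
\[
|\log\EX\Psi_0(\x)-\x^\top B\x|\le2(|U|-2)\delta+\delta,\qquad \EX\Psi_0^2\le Ce^{3C_0\Phi}(\EX\Psi_0)^2 .
\]
Let $\Psi_1$ be the average of $\lceil Ce^{3C_0\Phi}/\delta\rceil=e^{O(\Phi)}$ independent copies of $\Psi_0$. It has the same mean and satisfies the second inequality in \eqref{eq:claim}.

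\emph{Restoring large eigenvalues.} Round the entries of each $v_i$ to multiples of $n^{-8}$, obtaining $\tilde v_i$. Since $R\le n$ and $|\lambda_i|\le\sqrt{3n}$, this changes $\x^\top A_0\x$ by at most $\delta$. Hence
\[
\Psi(\x)=\Psi_1(\x)\exp\Big(\sum_{i=1}^R\lambda_i(\tilde v_i\cdot\x)^2+\mathrm{tr}(A-A_0)\Big)
\]
satisfies both parts of \eqref{eq:claim}.

To compute $\Psi$, note that for each node $g$ of the circuit for $\Psi_1$, the vector of partial sums $(\sum_{u\in V_g}\tilde v_{iu}x_u)_{i\le R}$ takes $n^{O(R)}$ values. For each value, make a copy of $g$ that computes $g$ times the indicator of that value. A leaf copy is univariate. A sum copy uses the child copies with the same value. A product copy is a sum, over pairs of values with the right total, of products of child copies. Finally, add the root copies with the exponential weights above. The result is smooth and decomposable.

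This level multiplies the size by $e^{O(\Phi)}n^{O(R+1)}=\exp(O(\Phi\log^3n))$, which completes the induction.

Apply the claim with $j=0$, $U=V$, and $A_{uv}=J_{uv}/2$ on edges and zero elsewhere. Let $p'\propto e^{h\cdot\x}\,\EX\Psi(\x)$, so that $|\log(p'/p)|\le4n\delta$. Lemma~\ref{lem:cover} with $r=\Psi/\EX\Psi$ gives a realization for which $q\propto e^{h\cdot\x}\Psi$ has $\KL(q\|p')\le\delta$. The fields are absorbed by multiplying each leaf for $v$ by $e^{h_vx_v}$. The size is $\exp(O(\Phi\log^4n))$, and $\KL(q\|p)\le\delta+4n\delta\le1/n$.
\end{proof}

\end{document}
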